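# Limits of Model-Predictive Control in Conventional Queueing Networks with Varying Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound what the predictive network control (PNC) of Schoeffauer and Wunder can gain over max-weight in networks with bounded arrivals whose links have one origin and at most one destination. Suppose that each link is known to be either up or down in the current slot. Then, at every time, on every sample path and at every load, PNC with horizon $H$ keeps all queues within $O(H\log H)$ packets of their values under max-weight. The bound is $O(H)$ if the routing is acyclic, or if true or even clairvoyant prediction is used. The order $H$ is attained, and the worst-case constant for $n$ queues and polynomially many links and arrivals per slot is $n^{\Theta(n)}$. For Markovian topology and i.i.d. arrivals, with lossy links allowed, we also determine how fast the horizon may grow with the backlog. In every acyclic network, PNC stays throughput optimal under linear growth with a small enough slope, while each positive slope destabilizes some two-queue network.

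**Index Terms.** Predictive Network Control, Max-Weight, Sample-Path Bounds, Throughput Optimality

## I. Introduction and Related Research

A discrete-time queueing network with varying topology evolves as
$$q_{t+1}=q_t+RM_tv_t+a_t, \tag{1}$$
where $v_t$ selects links, $M_t$ records which links succeed, and $a_t$ collects the arrivals. The max-weight policy (MW) looks one slot ahead. It is throughput optimal in conventional networks, whose links have one origin and at most one destination [2], [3].

Schoeffauer and Wunder [1] propose to plan $H$ slots ahead against the sum of squared queue lengths, apply the first decision, and plan again. Their policy, PNC, uses a linearized objective and an open-loop prediction. Their main theorem states that PNC is throughput optimal in conventional networks for every fixed $H$. In their handover simulation, PNC delivers 60% to 80% of the packets, against 33% for MW. Their earlier work [4] reports little gain in simple networks. This leaves open how large the gain can be, and whether a longer horizon is always safe.

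The usual tool for such questions is quadratic drift. A policy that misses the maximum weight by at most $K\ge1$ has mean backlog $O(K/\varepsilon)$ at distance $\varepsilon$ from the capacity boundary [5], [6]. Such a bound deteriorates in heavy traffic, and it does not limit the possible gain. The closest sample-path result is due to Sharifnassab, Tsitsiklis and Golestani [7]. For a static network, they bound the distance between MW and its fluid solution by a multiple of the fluctuation of the cumulative arrivals. We compare two different policies under an arbitrary topology sequence, and arrival fluctuations do not enter our bound.

In other models, lookahead is known to be powerful. It reduces delay when packets may be served before they arrive [8]. In admission control, a window of order $\log(1/\varepsilon)$ is necessary and sufficient for bounded delay [9], [10].

Our **contribution** has three parts.

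i) For conventional networks with on/off links and bounded arrivals, we show that PNC stays within $O(H\log H)$ packets of MW forever. For acyclic routing or true prediction, the bound is $O(H)$.

ii) In the last two cases, under Markovian assumptions and with lossy links allowed, we prove the backlog bound $O(H+1/\varepsilon)$. We also prove throughput optimality for horizons up to a small multiple of the backlog.

iii) We construct networks showing that, for PNC with acyclic routing, the dependence on $H$, the linear growth limit and the order of the exponent in our constant cannot be improved.

The main step is to recognize the difference of two trajectories as a perceptron iteration. Such iterations are bounded by the perceptron cycling theorem [11], for which [12] gives quantitative versions. We prove the version we need, which is linear in the threshold and singly exponential in the dimension. Its use of a hierarchy of subspaces follows ideas in [11] and in the theory of the Skorokhod problem [13].

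## II. System Model & Prerequisites

### A. System Model

There are $n$ queues and $m$ links, and $q_t\in\mathbb N^n$. All networks in this paper are **conventional**: each column of $R\in\{-1,0,1\}^{n\times m}$ has exactly one entry $-1$, the origin, and at most one entry $+1$, the destination. A network is **acyclic** if its links form no directed cycle.

The controls form the set $\mathcal V=\{v\in\{0,1\}^m:Cv\le c\}$, where $C$ and $c$ are nonnegative. Thus switching off a link never leads out of $\mathcal V$. Let $R^-$ be $R$ with its positive entries set to zero. A control $v\in\mathcal V$ is *feasible* at $q$ if $q+R^-v\ge0$.

In slot $t$, the controller sees $q_t$ and a topology state $s_t$ from a finite set, and chooses a feasible $v_t$. The diagonal matrix $M_t$ is then drawn by independent Bernoulli trials with mean $W^{s_t}$. The arrivals satisfy $a_t\in\{0,\dots,\hat a\}^n$. The network is **on/off** if every $W^s$ has entries in $\{0,1\}$, so that $M_t=W^{s_t}$. We write $\|\cdot\|$ for the Euclidean norm.

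### B. Max-Weight and Throughput Optimality

In state $(q,s)$, the weight and the gap of a control are
$$G(v)=-q^\top RW^sv,\qquad \operatorname{gap}(v)=\max_{v'\in\mathcal V}G(v')-G(v).$$
MW maximizes $G$ over the feasible controls. Any control becomes feasible once we switch off the links whose origins hold fewer than $m$ packets. Hence MW has gap at most $m^2$. All policies may break ties arbitrarily.

In the **Markovian setting**, $(s_t)$ is a Markov chain with a unique stationary distribution $\pi$. The arrivals are i.i.d. with mean $\bar a$, independent of the chain and the trials. The rate $\bar a$ has **slack** $\varepsilon>0$ if
$$\bar a+\sum_s\pi^sRW^s\lambda^s=-\varepsilon\mathbf 1\quad\text{for some }\lambda^s\in\operatorname{conv}\mathcal V. \tag{2}$$
A policy is *stable* if $q_t/t\to0$ almost surely from every initial state. As in [1], it is *throughput optimal* if it is stable whenever the slack is positive.

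## III. Predictive Policies and Their Limits

Let $(q,s)$ be the current state and $x_1,\dots,x_H$ the predicted queue vectors. Both policies below derive from the cost $J=\mathbb E\sum_{\tau=1}^H\|x_\tau\|^2$. Both apply only the first control of an optimal plan.

**PNC** uses a forecast $\bar a\in[0,\hat a]^n$ of the arrival rate and forecasts $\bar W_\tau$ of the success probabilities, with $\bar W_0=W^s$. In the Markovian setting, these are the conditional means. PNC maximizes
$$F(u)=-\sum_{\tau=0}^{H-1}(H-\tau)\,\omega_\tau^\top R\bar W_\tau u_\tau,\qquad \omega_\tau=q+\frac{H+1+\tau}{2}\,\bar a, \tag{3}$$
over $u_0,\dots,u_{H-1}\in\mathcal V$, subject to
$$q+\lfloor\tau\bar a\rfloor+\sum_{\sigma<\tau}Ru_\sigma+R^-u_\tau\ge0\qquad(0\le\tau<H). \tag{4}$$
In the notation of [1], $F=-J_2/2$, and (4) is the positiveness constraint. The floor changes nothing, since all other terms are integers.

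**tPNC** uses the true prediction of [1]. It minimizes $J$ over all strategies that react to the predicted history and are feasible on every predicted path. Its *clairvoyant* version is also told the future arrivals and topology states.

The horizon $H_t\ge1$ may change from slot to slot. Put
$$\psi(H)=\begin{cases}H&\text{for tPNC, and for PNC in acyclic networks,}\\ H(1+\ln H)&\text{for PNC in other networks.}\end{cases}$$

Run a predictive policy and MW from the same state, with the same arrivals, topology states and trials. Denote their queues and controls by $q_t,v_t$ and $q'_t,v'_t$, respectively, and set
$$\xi_t=\sum_{\tau<t}R(M_\tau-W^{s_\tau})(v_\tau-v'_\tau),\qquad \Xi_t=\max_{\tau\le t}\|\xi_\tau\|.$$
In an on/off network, $\Xi_t=0$.

**Theorem 1.** *There is a constant $\Gamma$, depending only on $R$, $\mathcal V$, the matrices $W^s$ and $\hat a$, such that PNC and tPNC, clairvoyant or not, satisfy*
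$$\|q_t-q'_t\|\le\Gamma\Big(\max_{\tau<t}\psi(H_\tau)+\Xi_t\Big) \tag{5}$$
*for every initial state, every sample path and every $t\ge1$. If all success probabilities are multiples of $1/\nu$ for an integer $\nu\ge 1$, one may take $\Gamma=n(m+\hat a)(6m\nu)^{n+2}$.*

Consider an on/off network and a fixed horizon. By (5), each queue is at most $\Gamma\psi(H)$ packets shorter than under MW. The numbers of packets delivered up to any time differ by at most $\sqrt n\,\Gamma\psi(H)$, even in overload. So on a fixed network, an advantage like the one simulated in [1] cannot keep accumulating. Where MW has mean backlog of order $1/\varepsilon$, saving any fixed percentage of it requires $\psi(H)=\Omega(1/\varepsilon)$, even with clairvoyance.

[Remark: For lossy links, $\Xi_t$ cannot be omitted. Take one queue with one arrival per slot, served either by one reliable link or by two links of success probability $1/2$. For $H=1$ and $q\ge2$, the two options tie. The first keeps the backlog constant. The second makes it a random walk, which eventually falls to 1 from any initial value.]

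**Theorem 2.** *Assume the Markovian setting with slack $\varepsilon>0$, and let $\Gamma$ satisfy (5). Let PNC, or tPNC without clairvoyance, choose its horizons causally so that*
$$\psi(H_t)\le B+\frac{\|q_t\|}{5\Gamma}$$
*for some $B\ge1$. Then the policy is stable, and*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|q_t\|\le K\Big(B+\frac1\varepsilon\Big),$$
*where $K$ depends only on the network, the chain, $\hat a$ and $\Gamma$.*

The slope $1/(5\Gamma)$ does not depend on $\bar a$, so these policies are throughput optimal. In particular, horizons of size $o(\|q_t\|)$ are safe for PNC in every acyclic network.

The last theorem shows how little room these bounds leave. Its networks are all on/off and acyclic.

**Theorem 3.**

*i) There is a two-queue network with the following property. For every multiple $H$ of 32, some initial state and deterministic topology sequence make both PNC and tPNC deliver at least $H/32$ more packets than MW.*

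*ii) For every $\kappa>0$, there is a two-queue network in the Markovian setting with positive slack where the following holds from every initial state. PNC with fixed horizon $H$ has $\liminf_t\mathbb E\|q_t\|\ge H$. Under PNC with any horizons $H_t\ge\kappa\|q_t\|$, the backlog almost surely grows linearly.*

*iii) For all integers $k,b\ge2$, there is a network in the Markovian setting with positive slack, $k+1$ queues, $O(kb)$ links and $\hat a=120b$ where PNC behaves as follows. For every sufficiently large fixed $H$, there are an initial state and a time $t$ at which $\|q_t-q'_t\|\ge b^kH$ with probability at least $1/2$. Moreover, some rule with $H_t\le1+b^{-k}\|q_t\|$ is unstable.*

Take $b=k$ in iii). Among acyclic on/off networks with $m=O(n^2)$ and $\hat a=O(n)$, the worst-case constant in (5) is therefore $n^{\Theta(n)}$. The largest slope that is safe for PNC in all of them is $n^{-\Theta(n)}$.

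## IV. Proof of Theorems 1 and 2

### A. Preliminaries

We first show that predictive controls have a small gap. To do so, we replace the first control of an optimal plan and repair the rest. An *activation* is one use of one link in one slot. For PNC, put $w=q+H\bar a$, and call $w^i$ the *price* of an activation with origin $i$.

**Lemma 4.** *Let $u$ satisfy (4), and let $v$ be feasible at $q$. After replacing $u_0$ by $v$, one can restore (4) by deleting later activations of total price at most $4m^3H(1+\ln H)$.*

*Proof.* Assume $H\ge2$. The constraints for $\tau\ge1$ depend on $u_0$ only through the stock $q+Ru_0$, and more stock relaxes them. We lower the stock to the componentwise minimum of $q+Ru_0$ and $q+Rv$, in at most $2m$ unit steps. Consider one step, which removes a packet from queue $j$ and leaves a stock $y$. Note that $y\ge0$ and $y\ge q-m\mathbf 1$.

View the plan before this step as an integer flow on the nodes $(i,\tau)$, $1\le\tau<H$, and a sink. The nodes $(i,1),\dots,(i,\tau)$ have total supply $y^i+\lfloor\tau\bar a^i\rfloor$, and there is one extra unit at $(j,1)$. An activation from $i$ to $i'$ in slot $\tau$ carries one unit from $(i,\tau)$ to $(i',\tau+1)$. The surplus in constraint $(i,\tau)$ flows to $(i,\tau+1)$. Flow that leaves the network or reaches time $H$ enters the sink.

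Form a directed graph with three kinds of arcs:

- each activation, with its price as length;
- $(i,\tau)\to(i,\tau+1)$ with length zero, if the surplus at $(i,\tau)$ is positive;
- $(i,\tau)\to(i,\tau-1)$ with length zero, for $\tau\ge2$.

Let $\varphi$ be the distance to the sink. Following the flow shows that $\varphi(j,1)<\infty$. Along a simple shortest path from $(j,1)$, delete the activations, lower the surplus by one on forward arcs, and raise it by one on backward arcs. This removes the extra unit of supply at price $\varphi(j,1)$.

To bound this price, fix $0\le\ell<\varphi(j,1)$ and let $S_\ell=\{\varphi>\ell\}$. Because of the backward arcs, $(i,\tau)\in S_\ell$ implies $(i,\sigma)\in S_\ell$ for all $\sigma\le\tau$. No arc of length zero leaves $S_\ell$, so all of its supply leaves through activations. Let $L\ge1$ be the number of activations leaving $S_\ell$. If one of them starts at $(i,\tau)$, then $L\ge1+y^i+\lfloor\tau\bar a^i\rfloor$, and so
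$$\tau w^i\le H(y^i+m+\tau\bar a^i)\le(m+1)HL.$$
Summing over these $L$ activations gives
$$\sum_{\text{leaving }S_\ell}\frac1{\tau w^i}\ge\frac1{(m+1)H}.$$
An arc of length $w^i$ leaves $S_\ell$ only for $\ell$ in an interval of length at most $w^i$. Each slot has at most $m$ activations. Integrating over $\ell$ therefore yields
$$\frac{\varphi(j,1)}{(m+1)H}\le\sum_{\tau=1}^{H-1}\frac m\tau\le m(1+\ln H).$$
Adding up at most $2m$ steps proves the lemma. ∎

**Lemma 5.** *The control applied by PNC or tPNC has gap at most $K_0\psi(H)$, where $K_0=5nm^2(m+\hat a)$.*

*Proof.* Let $u$ be an optimal plan and $v$ the MW control. Since $v$ has gap at most $m^2$, it suffices to bound $G(v)-G(u_0)$.

*The case of tPNC.* Consider a second strategy that starts with $v$. It then copies the activations that $u$ would make on the same predicted path, dropping only as many as it must for lack of packets. Outcomes of links that it did not use can be simulated, since randomization does not lower the optimal cost.

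Let $x_\tau$ and $x'_\tau$ be the queue vectors under $u$ and under the copy, and put $e_\tau=x'_\tau-x_\tau$. Then $e_1=RM_0(v-u_0)$ and $\|e_1\|_1\le2m$. Call each unit in the negative part of $e_1$ a *hole*.

Inductively, $e_\tau$ equals the positive part of $e_1$ minus the vector of holes. Indeed, the number of activations dropped at queue $i$ is at most $(x^i_\tau-x'^i_\tau)^+$, and hence at most the number of holes there. Each dropped activation that would have succeeded moves one hole along its link, or out of the network. In particular, $\|e_\tau\|_1\le2m$.

A drop at queue $i$ requires $x'^i_\tau<m$, and therefore
$$q^i<mH. \tag{6}$$
Every hole that has moved started in such a queue. Since $q\ge0$, it follows that $q^\top e_\tau\le q^\top e_1+2m^2H$. Each entry of $x_\tau$ and $x'_\tau$ is within $H(m+\hat a)$ of the corresponding entry of $q$, so
$$\|x'_\tau\|^2-\|x_\tau\|^2=(x_\tau+x'_\tau)^\top e_\tau\le2q^\top e_1+8m(m+\hat a)H.$$
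Sum over $\tau$ and take expectations. The left side is nonnegative by optimality, and $\mathbb E[q^\top e_1]=G(u_0)-G(v)$. Thus $G(v)-G(u_0)\le4m(m+\hat a)H$.

*The case of PNC.* Since $0\le\omega_\tau\le w$, deleting an activation lowers $F$ by at most $H$ times its price. Suppose that $u_0$ is replaced by $v$ and the plan is repaired at total price $P$. Optimality of $u$ then gives
$$G(v)-G(u_0)\le m\hat aH+P.$$
In general, Lemma 4 bounds $P$.

In an acyclic network, we repair by the copying rule above, with cumulative arrivals $\lfloor\tau\bar a\rfloor$ and every activation counted as a success. Each of the at most $2m$ holes moves at most $n$ times. By (6), each move has price at most $(m+\hat a)H$. Hence $P\le2mn(m+\hat a)H$.

In all three cases, adding $m^2$ gives at most $K_0\psi(H)$. ∎

The last lemma is our quantitative form of the cycling theorem.

**Lemma 6.** *Let $D\subset\mathbb R^n$ be a finite set of vectors of norm at most $\Delta$, where $\Delta\ge1$. There is a constant $\gamma=\gamma(D)$ with the following property. If $K>0$, $z_0=0$, and*
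$$z_{\tau+1}=z_\tau+d_\tau,\qquad d_\tau\in D,\qquad z_{\tau+1}^\top d_\tau\le K\qquad(\tau<t),$$
*then $\|z_t\|\le\gamma K$. If $D\subset\mathbb Z^n$, one may take $\gamma=(3\Delta)^n$.*

*Proof.* Let $U$ range over the subspaces spanned by subsets of $D$, including $\{0\}$. For $d\in D\setminus U$, write $U'=U+\mathbb Rd$ and $\delta=\operatorname{dist}(d,U)\le\Delta$. We choose numbers $r_U\ge1$ such that always
$$\delta\,r_{U'}\ge3\Delta\,r_U. \tag{7}$$
In general, take $r_U=(3\Delta/\delta_0)^{\dim U}$, where $\delta_0$ is the smallest of the distances $\delta$.

For integer vectors, take $r_U=(3\Delta)^{\dim U}/\operatorname{vol}U$, where $\operatorname{vol}U$ is the covolume of the lattice $U\cap\mathbb Z^n$ in $U$, and $\operatorname{vol}\{0\}=1$. Integrality of the Gram determinant and Hadamard's inequality give $1\le\operatorname{vol}U\le\Delta^{\dim U}$. Hence $1\le r_U\le(3\Delta)^n$. Moreover, $(U\cap\mathbb Z^n)+\mathbb Zd$ is a sublattice of $U'\cap\mathbb Z^n$. So $\operatorname{vol}U'\le\delta\operatorname{vol}U$, which gives (7).

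Put $\gamma=\max_Ur_U$ and
$$V(z)=\max_U\big[\operatorname{dist}(z,U)^2+K^2r_U^2\big].$$
We show that $V$ never increases along the sequence. Let $z=z_{\tau+1}$ and $d=d_\tau$, and let $U$ attain the maximum at $z$. Split $z=z^\parallel+z^\perp$ with respect to $U$. Comparing $U$ with $\{0\}$ gives $\|z^\parallel\|\le Kr_U$.

Suppose that $d^\top z^\perp>0$. Then $d\notin U$, and
$$\operatorname{dist}(z,U')^2=\|z^\perp\|^2-(d^\top z^\perp)^2/\delta^2.$$
Comparing $U$ with $U'$ and using (7), we get
$$(d^\top z^\perp)^2\ge\delta^2K^2(r_{U'}^2-r_U^2)\ge8\Delta^2K^2r_U^2.$$
Hence $d^\top z\ge(\sqrt8-1)\Delta Kr_U>K$, a contradiction.

So $d^\top z^\perp\le0$. This implies $\operatorname{dist}(z-d,U)\ge\operatorname{dist}(z,U)$, and thus $V(z_\tau)\ge V(z_{\tau+1})$. Finally, $\|z_t\|^2\le V(z_t)\le V(0)=\gamma^2K^2$. ∎

### B. Main Proof

We now prove Theorem 1. Put $z_\tau=q_\tau-q'_\tau-\xi_\tau$. The arrivals cancel in this difference, so $z_0=0$ and
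$$z_{\tau+1}=z_\tau+d_\tau,\qquad d_\tau=RW^{s_\tau}(v_\tau-v'_\tau).$$
The vectors $d_\tau$ lie in a fixed finite set $D$ and have norm at most $2m$.

The number $q_\tau^\top d_\tau$ is the weight of $v'_\tau$ minus that of $v_\tau$, both taken at $q_\tau$. By Lemma 5, it is at most $K_0\psi(H_\tau)$. In the same way, $-q'^\top_\tau d_\tau\le m^2$. For $\tau<t$, we obtain
$$z_{\tau+1}^\top d_\tau\le K_0\psi(H_\tau)+m^2+2m\,\Xi_t+4m^2\le2K_0\Big(\max_{\sigma<t}\psi(H_\sigma)+\Xi_t\Big).$$
Lemma 6 and the inequality $\|q_t-q'_t\|\le\|z_t\|+\Xi_t$ give (5) with $\Gamma=3K_0\gamma$.

If the probabilities are multiples of $1/\nu$, apply Lemma 6 to $\nu z_\tau$ and the integer set $\nu D$. This replaces $\gamma$ by $\nu(6m\nu)^n$, and
$$3K_0\nu(6m\nu)^n\le n(m+\hat a)(6m\nu)^{n+2}.\qquad∎$$

### C. Growing Horizons

We turn to Theorem 2. The constants $K_1,\dots,K_4$ below do not depend on $\bar a$, $\varepsilon$, $B$ or $q_0$. Note that (2) forces $\varepsilon\le m$.

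First we record how MW drains. By (2), the function $f(s)=\bar a+RW^s\lambda^s+\varepsilon\mathbf 1$ has mean zero under $\pi$. So the Poisson equation
$$g(s)-\mathbb E[g(s_{t+1})\mid s_t=s]=f(s)$$
has a solution that is bounded uniformly in $\bar a$.

The process $q'_t+g(s_t)$ has bounded increments, with conditional mean $RW^{s_t}(v'_t-\lambda^{s_t})-\varepsilon\mathbf 1$. Let $Y_t$ be its norm, and let $\mathcal F_t$ be the history up to the decision in slot $t$. Since MW has gap at most $m^2$,
$$\mathbb E[Y_{t+1}^2\mid\mathcal F_t]\le Y_t^2-2\varepsilon Y_t+K_1.$$
By Jensen's inequality, $Y_t$ has drift at most $-\varepsilon/2$ whenever $Y_t\ge K_1/\varepsilon$. Let $\mu_t$ be the martingale part of $Y_t$, with $\mu_0=0$. Splitting the path at its last visit below $K_1/\varepsilon$, if there is one, gives
$$\|q'_t\|\le\Big(\|q_0\|-\frac{\varepsilon t}2\Big)^++\frac{K_2}\varepsilon+2\max_{\tau\le t}|\mu_\tau|. \tag{8}$$

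Put $Q_t=\max_{\tau\le t}\|q_\tau\|$ and $Z_t=K_2/\varepsilon+2\max_{\tau\le t}|\mu_\tau|+\Gamma B+\Gamma\Xi_t$. From (5), (8) and the bound on the horizons,
$$\|q_t\|\le\Big(\|q_0\|-\frac{\varepsilon t}2\Big)^++Z_t+\frac{Q_t}5,\qquad\text{hence}\qquad Q_t\le\frac54\big(\|q_0\|+Z_t\big). \tag{9}$$
Both $\mu_t$ and $\xi_t$ are martingales with bounded increments. Therefore $Z_t/t\to0$ almost surely, which proves stability. Doob's inequality also gives
$$(\mathbb EZ_t^2)^{1/2}\le K_3\big(B+1/\varepsilon+\sqrt t\big).$$

Let $X=K_4(B+1/\varepsilon)$, $x=\max(\|q_0\|,X)$ and $T=\lceil2x/\varepsilon\rceil$. For $K_4$ large enough, $T\le3x/\varepsilon$ and $(\mathbb EZ_T^2)^{1/2}\le x/5$. By (9), $\|q_T\|\le x/4+5Z_T/4$, and so
$$\mathbb E\|q_T\|^2\le\frac{x^2}4,\qquad \mathbb E\sum_{t<T}\|q_t\|\le\frac{5x^2}\varepsilon.$$

Repeat this argument in rounds, restarting the MW copy from the current state at the beginning of each round. If $x_j$ is the value of $x$ in round $j$, then $\mathbb Ex_{j+1}^2\le X^2+\mathbb Ex_j^2/4$. Hence $\limsup_j\mathbb Ex_j^2\le4X^2/3$. Each round lasts at least $2X/\varepsilon$ slots, so the first $\lceil\varepsilon t/(2X)\rceil$ rounds cover the first $t$ slots. The long-run average of $\mathbb E\|q_t\|$ is therefore at most $10X/3$. ∎

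## V. Exemplary Networks

This section proves Theorem 3. Every link below leads directly out of the network.

### A. A Handover

Two queues start with $N=H/8$ packets each, and nothing arrives. Each queue has one link, and only one link may be active per slot. Link 1 is always up. Link 2 is up in slots $0,\dots,N-1$ and down afterwards. The forecasts are exact.

MW serves the longer queue while both links are up. It therefore strands $N/2$ packets in queue 2.

We claim that PNC and tPNC skip link 2 in at most $N/4$ of the first $N$ slots. Suppose that $N/4$ slots have already been skipped, link 2 is still up, and an optimal plan skips it again. Under this plan, queue 2 never falls below $N/4+1$.

Remove all activations of link 2 in slots where it is down, which changes neither objective. At most $2N-1$ activations remain. Now serve queue 2 in the first slot. If this displaces an activation of link 1, move it to an idle slot at most $2N-1$ slots later. The new plan is feasible, and it is strictly better:

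- $F$ gains more than $HN/4=2N^2$ from queue 2 and loses less than $2N^2$ from queue 1.
- $J$ falls by more than $HN/2=4N^2$ through queue 2 and rises by less than $4N^2$ through queue 1.

This contradiction proves the claim. All three policies eventually empty queue 1, so the predictive ones deliver at least $N/4=H/32$ more packets. This proves i).

### B. Underestimated Links

For integers $k\ge1$, $b\ge2$ and $A>2b$, take queues $0,\dots,k$ with constant arrivals
$$a^0=A,\qquad a^i=b+1\quad(0<i<k),\qquad a^k=1.$$
For $0\le i<k$, server $i$ has $2b$ links from queue $i$ and two links from queue $i+1$, all permanently up. It may activate $\alpha_i$ of the former and $\beta_i$ of the latter if $\alpha_i+b\beta_i\le2b$. Queue 0 also has $8A$ unconstrained *private* links. Independently in each slot, these are all up with probability $1/4$. Otherwise they are all down, and we call the slot *bad*.

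The slack is positive. To see this, let server $i$ use $(\alpha_i,\beta_i)=(b(1-\theta_i),1+\theta_i)$ on average, with $\theta_i=(2b)^{-i}$. Each queue $i\ge1$ then has surplus service at least $\theta_{i-1}/2$, and the private links offer queue 0 the rate $2A$. Suitable idling makes all surpluses equal, as (2) requires.

**Lemma 7.** *In a bad slot with $q^0\ge A$, PNC chooses $\beta_0>0$ only if*
$$q^1+\frac{H+1}2\,\bar a^1\ge\frac{A(H+1)}4.$$

*Proof.* Take an optimal plan with $\beta_0>0$ in its first slot. In that slot, replace one of server 0's activations from queue 1 by one from queue 0. Also delete the earliest private activation of the plan, if there is one. Each slot before that activation used at most $2b<A$ packets of queue 0, so (4) still holds.

The coefficient $(H-\tau)\omega^0_\tau$ decreases in $\tau$, and every forecast for a private link is at most $1/4$. So $F$ changes by at least $H(\tfrac34\omega_0^0-\omega_0^1)$. Optimality forces $\omega^1_0\ge\tfrac34\omega^0_0\ge A(H+1)/4$. ∎

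The condition $q^0\ge A$ holds at all times $t\ge1$.

For ii), take $k=1$, $b=2$ and $A=10+\lceil4/\kappa\rceil$. Queue 1 falls by at most one per slot. By Lemma 7, it rises by one in every bad slot $t\ge1$ in which
$$q^1<\Theta:=\lceil(A-2)(H+1)/4\rceil.$$
If $H_t\ge\kappa\|q_t\|$, this inequality always holds. Then $\liminf_t q^1_t/t\ge1/2$ almost surely.

For fixed $H$, the shortfall $(\Theta-1-q^1_t)^+$ is dominated by a random walk reflected at zero, which steps up with probability $1/4$ and down otherwise. The mean of this walk tends to $1/2$. Thus $\liminf_t\mathbb Eq^1_t\ge\Theta-3/2\ge H$, which proves ii).

### C. Amplification along a Chain

For iii), take the same network with $k\ge2$ and $A=120b$, and start with $q^0\ge A$. Let $H_t=\max(1,\lceil\eta_t\rceil)$, where either $\eta_t=H$ is constant or $\eta_t=q^k_t/(20b^k)$. In both cases, $\eta$ changes by at most $b^{-2}$ per slot. For $1\le i\le k$, put
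$$p_i=q^i+\eta\bar a^i/2,\qquad \rho_i=p_i/b^{i-1},$$
and for $1\le i<k$, put $h_i=p_{i+1}-bp_i$.

Call a state *balanced* if all $|h_i|\le5b^2$. In a balanced state, any two of the $\rho_i$ differ by at most $\sum_{i\ge1}5b^{2-i}\le10b$.

*Balance persists while $\eta\ge1$ and all $\rho_i\ge7b\eta$.* Under these conditions, $q^i\ge(2b+2)H_t$ for all $i\ge1$, so (4) does not restrict these queues. Each server $i\ge1$ is then optimized separately and uses its full capacity. With $\sigma_i=\beta_i-1\in\{-1,0,1\}$ and $\sigma_k=0$, we have
$$q^i_{t+1}-q^i_t=b\sigma_i-\sigma_{i-1}\qquad(1\le i\le k). \tag{10}$$
Since $|\bar a^{i+1}-b\bar a^i|\le2b^2$, the change in $h_i$ is within 1 of
$$-(b^2+1)\sigma_i+b(\sigma_{i-1}+\sigma_{i+1}).$$
In particular, its size is at most $3b^2$.

Server $i$ chooses $\sigma_i$ according to the sign of $\omega_0^{i+1}-b\omega_0^i$, which differs from $h_i$ by less than $2b^2$. So if $h_i\ge2b^2$, then $\sigma_i=1$ and $h_i$ does not increase, because $(b-1)^2\ge1$. Symmetrically, $h_i$ does not decrease if $h_i\le-2b^2$. The next state is therefore balanced.

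By (10), the workload $\Lambda=\sum_{i\ge1}b^{i-1}q^i$ changes by $-\sigma_0\ge-1$ per slot. By Lemma 7,
$$\Lambda\text{ rises by one in every bad slot with }\rho_1\le30b\eta. \tag{11}$$

*Fixed horizon.* Start from the balanced state $q^i=30b^iH-\lfloor H\bar a^i/2\rfloor$ for $i\ge1$, with $q^0=A$. Let $\bar\rho$ be the average of the $\rho_i$ with weights proportional to $b^{2(i-1)}$. It is an increasing affine function of $\Lambda$ with slope at most one.

By (11), $\Lambda$ rises in every bad slot with $\bar\rho\le30bH-10b$. So while the persistence conditions hold, the shortfall of $\bar\rho$ below this level is at most one plus the reflected walk of Section V-B, started at zero.

Let $T=\lceil2\|q_0\|/\varepsilon\rceil=O(H)$. As $H\to\infty$, that walk stays below $H$ up to time $T$ with probability tending to one. On this event, induction gives
$$\rho_i\ge30bH-20b-1-H\ge7bH$$
throughout, for large $H$. Hence $q^k_T\ge6b^kH$. By (8), $\|q'_T\|/H\to0$ in probability. This proves the first claim of iii).

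*Growing horizon.* Now $20b\eta\le\rho_k\le21b\eta$. In a balanced state, $\Lambda\le b^{2k}(21b\eta+10b)$. So $\Lambda\ge52b^{2k+1}$ implies $\eta\ge2$, and then all $\rho_i$ lie in $[15b\eta,26b\eta]$. In that range, balance persists and (11) applies.

Start from a balanced state with $\Lambda\ge52b^{2k+1}$. Such a state is obtained by taking $q^k$ large, solving $h_i=0$ for the other queues, and rounding. Until $\Lambda$ falls below its initial value, it dominates a random walk that steps up with probability $3/4$ and down otherwise. With probability $2/3$, this walk never falls below its start and grows linearly. The policy is thus unstable, although $H_t\le1+b^{-k}\|q_t\|$. ∎

## VI. Conclusion

In conventional on/off networks with bounded arrivals, the predictive policies studied here differ from MW by a number of packets that depends on the horizon but not on time or load. For PNC in acyclic networks, the worst-case difference is linear in the horizon, and linear growth of the horizon with the backlog is where throughput optimality can first fail. A larger stability region, as reported for synchronized queues in [1], [4], requires links outside the conventional class.

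Two questions remain open. We do not know whether the logarithm is needed for PNC in networks with cycles. Our unstable examples also use the open-loop prediction of PNC, so they do not decide whether tPNC tolerates faster-growing horizons.
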